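\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{lema}{Lemma}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\begin{document}

\title{The Gaussian Width as the Price of an Untrusted Solver\\ in Differentially Private Query Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
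\maketitle

\begin{abstract}
This article determines how accurately $N$ linear queries on a universe of size $k$ can be answered under differential privacy when the curator reaches the queries only through a solver. Micali, Lezane and Betken gave an algorithm of this kind whose error is governed by the Gaussian width $w$ of the query class, and conjectured that it is nearly optimal. The width can exceed $\sqrt{k}$, whereas algorithms that read every query depend only logarithmically on $k$ and $N$. We show that the width is necessary if the solver may not see the data, and unnecessary if it may.

If the messages to the solver must be private, as in their algorithm, every protocol has worst-case error $\Omega(\min\{1,w/(\eps n)\})$ unless the solver sends more than $N^{0.99}$ bits. This holds for any interface and any number of rounds. We also determine the whole trade-off between error and communication up to logarithmic factors. If the solver is trusted, we give a purely private algorithm that uses only linear optimization, runs in time polynomial in $k$ and $n$, and has error $\mathcal{O}(\log^2(k)\sqrt{\log (N)/(\eps n)})$ on every query class. All errors are measured against the data-generating distribution.
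\end{abstract}

\section{Introduction}

A synthetic dataset is often expected to preserve far more statistics than can be listed, such as all cuts of a graph or the errors of all classifiers in a family. Differential privacy \cite{DMNS06} permits this from remarkably few records. The algorithms with the best guarantees, however, inspect every query.

The usual remedy is to leave the queries to a solver, which finds a badly answered query on request. The solver may be a closed program or a remote service, so it is attractive to send it only information that is already private. This article studies what that precaution costs.

\subsection*{Related Works}

For $N$ queries on a universe of size $k$, private multiplicative weights \cite{HR10} and its variant MWEM \cite{HLM12} have error of order $\log^{1/4}(k)\sqrt{\log(N)/(\eps n)}$, up to a factor depending on $\delta$. This is optimal \cite{BUV14, LT25}. Under pure privacy, the rate $\sqrt{\log(k)\log(N)/(\eps n)}$ was obtained by Fitzsimons \cite{Fit26}, and by Zou \cite{Zou26} in time polynomial in $k$, $n$ and $N$. All of these algorithms read the entire table of queries.

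DualQuery \cite{GGHRW14} and FEM \cite{VTBSW20} use a solver to search the universe, but still enumerate the queries. Neel, Roth and Wu \cite{NRW19} use a solver for the queries, and need a small known set of points that separates them. Block et al.\ \cite{BBDSW24} treat the related learning problem with the help of public data. Efficient mechanisms for Euclidean error are given in \cite{NTZ13, Pure26}.

Our starting point is the work of Micali, Lezane and Betken \cite{MLB24}, who propose two algorithms. Their Frank--Wolfe method (DPFW) scores every query on the data, and its empirical error is logarithmic in $k$ and $N$. Their mirror descent method (DPAM) only asks for maximizers of linear functions over the query class $\cQ$, and it adds Gaussian noise to each function beforehand. Its error bound is
\[
\mathcal{O}\left(\frac{w^{1/2}(\cQ)\log^{1/4}(k)\log^{1/4}(1/\delta)}{(\eps n)^{1/2}}\right),
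\]
where $w(\cQ)$ is the Gaussian width. They conjecture that this is nearly optimal when the width is suitably controlled. The exponent of $\eps n$ is not optimal, since a single noisy histogram already has privacy error $\mathcal{O}(w(\cQ)\sqrt{\log(1/\delta)}/(\eps n))$. Both methods, however, need about $w(\cQ)/\eps$ records before their guarantees become informative. For $\cZ=\{0,1\}^d$ this is typically exponential in $d$. The substance of the conjecture is whether this dependence is necessary.

Several lower bounds are close in spirit to ours. McGregor et al.\ \cite{MMPRTV10} study two parties who both require privacy, whereas our solver has no secrets. Patel, Persiano and Yeo \cite{PPY19} bound the cost of hiding which item is retrieved from a server, whereas our curator is free to reveal which query matters. Menart and Nikolov \cite{MN25} bound the number of gradients needed by an optimizer whose oracle is private. The requirement of private requests also appears in synthetic data generation through foundation model interfaces \cite{LGKNY24}.

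\subsection*{Our contributions}

Our main result is that the Gaussian width cannot be avoided when the solver is untrusted. We allow the solver unlimited computation and arbitrary messages, and we do not limit the length of the curator's messages. Unless the solver sends more than $N^{0.99}$ bits, the worst-case error on classes of width $w$ is $\Omega(\min\{1,w/(\eps n)\})$ (Corollary~\ref{cor:width}). Hence the sample size at which DPAM becomes accurate is optimal in its model, up to a factor $\sqrt{\log(k)\log(1/\delta)}$.

We also determine the entire trade-off. If the solver sends $\rho Nk$ bits, which is about a fraction $\rho$ of the query table, the optimal error is
\[
\min\left\{1,\ \frac{\sqrt{k}}{\eps n},\ \frac{1}{\sqrt{\rho\,\eps n}}\right\}
\]
up to logarithmic factors and the sampling error (Theorems~\ref{thm:lower} and \ref{thm:upper}). The two terms correspond to the two approaches of \cite{MLB24}: perturbing the whole histogram, and reading the table. No interaction improves on the better of the two.

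Finally, we show that the obstacle is trust rather than the optimization interface. With a trusted solver, a new $\eps$-DP algorithm runs in time polynomial in $k$ and $n$ and has error $\mathcal{O}(\log^2(k)\,\bar w(\cQ)/\sqrt{\eps n})$ (Theorem~\ref{thm:trusted}). Here $\bar w(\cQ)\le\sqrt{2\log(2N)}$ is a normalized Gaussian width. The algorithm needs neither separating sets nor public data, and it also handles universes given by a second solver. The two models are thus separated exponentially in sample size.

\section{Preliminaries}

Let $\cZ$ be a data universe with $k\ge2$ elements, and let $\Delta_k$ be the set of distributions on $\cZ$. The dataset $S_n$ consists of $n$ independent draws from an unknown $\cP\in\Delta_k$, and $\cP_n$ is its empirical distribution. A query is a vector $q\in[-1,1]^k$. A \emph{workload} is a list $q_1,\dots,q_N$ of queries, which we identify with the symmetric class $\cQ=\{\pm q_1,\dots,\pm q_N\}$. We write
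\[
\|x\|_\cQ:=\max_{q\in\cQ}\langle q,x\rangle,\qquad w(\cQ):=\EE\|\xi\|_\cQ\le\sqrt{2k\log(2N)},\qquad \xi\sim\mathcal N(0,I_k).
\]
A procedure has \emph{error} $\gamma$ on $\cQ$ if, for every $\cP$, its answers satisfy $\max_j|a_j-\langle q_j,\cP\rangle|\le\gamma$ with probability at least $2/3$. A synthetic distribution $\cP^{\text{priv}}$ provides the answers $\langle q_j,\cP^{\text{priv}}\rangle$. Conversely, fitting a distribution to given answers at most doubles the error.

Logarithms are natural. We write $H$ for Shannon entropy, $I$ for mutual information and $\KL$ for relative entropy.

\subsection*{Differential Privacy}

Two datasets are neighboring if one arises from the other by replacing a record. Throughout, $0<\eps\le1$.

\begin{defin}
A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\PP(\mathcal A(S)\in E)\le e^\eps\,\PP(\mathcal A(S')\in E)+\delta$ for all neighboring $S,S'$ and all events $E$. It is $\eps$-DP if this holds with $\delta=0$.
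\end{defin}

\section{Query release through a solver}

A \emph{curator} holds $S_n$ and a \emph{solver} holds $\cQ$. Each has its own random coins. In round $t=1,\dots,B$, the curator sends an arbitrary message $U_t$ and the solver replies with a bit $V_t$. The curator then sends a last message $U_{B+1}$. Longer replies take several rounds, and shared coins can be sent by the curator. We call the sequence of messages the \emph{transcript} $\Pi$, and we put
\[
\rho:=\frac{B}{Nk}.
\]

\begin{defin}
A protocol is $(\eps,\delta)$-DP with an \emph{untrusted solver} if the map $S_n\mapsto\Pi$ is $(\eps,\delta)$-DP for every $\cQ$. Its answers may be any function of $(\cQ,\Pi)$.
\end{defin}

Privacy is required only against a solver that follows the protocol, which makes lower bounds stronger. DPAM fits this definition. Its requests $\cP_n-\D_t+\xi_t$ are outputs of the Gaussian mechanism, and each reply is a single query.

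A \emph{trusted solver} is a fixed function that maps $x$ to an element of $\argmax_{q\in\cQ}\langle q,x\rangle$. It may be called on any vector, and only the final output of the algorithm has to be private.

\section{The untrusted solver: Optimality of the Gaussian width}\label{sec:untrusted}

In this section, queries take values in $\{-1,0,1\}$. The analysis has three steps. Section~\ref{sec:corr} treats a single query. Section~\ref{sec:error} hides that query among $N$ others and derives the lower bound. Section~\ref{sec:match} gives matching protocols.

\subsection{Bounding the detectable correlation}\label{sec:corr}

Fix $h\ge1$, $\lambda\in(0,1)$ and $\eta\in(0,1/2]$. Let $X$ be uniform on $\{-1,1\}^h$. Let $Y$ have $h$ independent coordinates, each equal to $0$ with probability $1-\lambda$ and uniform on $\{-1,1\}$ otherwise. We think of $X$ as a query and of $Y$ as a sparse dataset. Under the law $\PP_0$ the two are independent. The law $\PP_1$ has density
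\begin{equation}\label{eq:r}
r(X,Y):=\prod_{i=1}^h(1+\eta X_iY_i)
\end{equation}
with respect to $\PP_0$. For a random variable $A$, we write $\KL(A)$ for the relative entropy of its law under $\PP_1$ with respect to its law under $\PP_0$. Subscripts on $\EE$ and $I$ indicate the law.

\begin{teo}\label{thm:corr}
Let $\Pi$ be the transcript of a protocol between a party holding $X$ and a party holding $Y$. Suppose that
\begin{equation}\label{eq:coord}
\PP(\Pi\in E\mid x,y)\le 8\,\PP(\Pi\in E\mid x,y')+\delta_0
\end{equation}
for all $x$, all events $E$ and all $y,y'$ that differ in one coordinate. Then
\[
\KL(X,\Pi)\le\eta^2\lambda\,\big(8\lambda h+2h\delta_0+128\,I_1(X;\Pi\mid Y)\big).
\]
\end{teo}

The first term is the evidence of correlation contained in a noisy histogram. The last term is the evidence gained by disclosing coordinates of $X$, each of which meets the data with probability $\lambda$. The two contributions only add, so the parties cannot amplify one with the other by taking turns.

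The proof builds on the information inequality of Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS19}, who charge both parties for their communication. Here the holder of $Y$ communicates freely and is restricted by privacy instead.

\subsection{Bounding the error}\label{sec:error}

To pass to $N$ queries, we correlate the data with one of them. As long as the solver cannot tell which one, it can devote only about $B/N$ bits to it. By Theorem~\ref{thm:corr}, these bits do not suffice to single the query out. We make this circular reasoning rigorous by stopping the protocol as soon as the solver's likelihood ratio for the query exceeds a threshold $T$.

\begin{teo}\label{thm:lower}
There are absolute constants $c_0,c_1,C_0>0$ with the following property. Let $\delta\le1/n$ and $\min\{k,\eps n\}\ge C_0\log(Nk)$. Let $100\le T\le\sqrt N$ and $T\rho\le c_0$. If an $(\eps,\delta)$-DP protocol with an untrusted solver has error $\gamma$ on all workloads of $N$ queries, then
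\[
\gamma\ \ge\ c_1\min\left\{1,\ \frac{\sqrt{k\log T}}{\eps n},\ \sqrt{\frac{\log T}{T\rho\,\eps n}}\right\}.
\]
\end{teo}

The two ends of the range of $T$ give the results announced in the introduction.

\begin{cor}\label{cor:width}
Let $\delta\le 1/n$, $N\ge10^4$ and $\min\{k,\eps n\}\ge C_0\log(Nk)$. Consider an $(\eps,\delta)$-DP protocol with an untrusted solver.
\begin{enumerate}
\item[(i)] Let $B\le N^{1-a}$, where $a\le1/2$ and $N^a\ge100$. Let $C\log N\le w\le\sqrt{2k\log(2N)}$ for a large absolute constant $C$. If the error is $\gamma$ on all workloads of $N$ queries with $w(\cQ)\le w$, then
\[
\gamma=\Omega\left(\min\left\{1,\frac{\sqrt a\,w}{\eps n}\right\}\right).
\]
\item[(ii)] Let $\rho\le c_0/100$. If the error is $\gamma$ on all workloads of $N$ queries, then
\[
\gamma=\Omega\left(\min\left\{1,\frac{\sqrt k}{\eps n},\frac1{\sqrt{\rho\,\eps n}}\right\}\right).
\]
\end{enumerate}
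\end{cor}

For $B\le\sqrt N$, the bound in (i) holds even if the protocol only has to name an index $j$ for which $\langle q_j,\cP\rangle$ is within $\gamma$ of the maximum. It therefore applies to the selection step of DPFW and MWEM on its own.

\subsection{Matching protocols}\label{sec:match}

\begin{teo}\label{thm:upper}
The following errors are attained with an untrusted solver.
\begin{enumerate}
\item[(i)] With $B=0$, an $(\eps,\delta)$-DP protocol has error
\[
\mathcal O\left(\frac{w(\cQ)\sqrt{\log(2/\delta)}}{\eps n}+\sqrt{\frac{\log(2N)}{n}}\right).
\]
If $\log N\le k$, an $\eps$-DP protocol attains this bound with first term $\sqrt{k\log(2N)}/(\eps n)$.
\item[(ii)] For $0<\rho\le1$, an $\eps$-DP protocol in which the solver sends at most $\rho Nk$ bits has error
\[
\mathcal O\left(\sqrt{\frac{\log(2k)\log(2N)}{\rho\,\eps n}}\right).
\]
\end{enumerate}
\end{teo}

Part (i) is the classical noisy histogram. At the largest width, its privacy term matches Corollary~\ref{cor:width}(i) up to a constant for fixed $a$. In part (ii), the curator first publishes the frequent points of the data. It then downloads the queries on a random part of the universe and answers them there. This matches Corollary~\ref{cor:width}(ii) up to a factor $\sqrt{\log(2k)\log(2N)}$.

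\section{The trusted solver: Private prefix descent}\label{sec:trusted}

In this section, queries take arbitrary rational values in $[-1,1]$. By repeating points, we may assume that $\cZ=\{0,1\}^d$ with $d=\lceil\log_2k\rceil$.

\subsection{Normalized width and truncated queries}

The \emph{normalized Gaussian width} of $\cQ$ is
\[
\bar w(\cQ):=\max_{\mu\in\Delta_k}\EE\,\Big\|\big(\sqrt{\mu(z)}\,\xi_z\big)_{z\in\cZ}\Big\|_\cQ.
\]
It is at most $\min\{w(\cQ),\sqrt{2\log(2N)}\}$. For Boolean queries of VC dimension $v\ge1$, Dudley's bound gives $\bar w(\cQ)=\mathcal O(\sqrt v)$.

For $t>0$, let $\cQ_t:=\conv(\cQ)\cap[-t,t]^k$. By linear programming duality,
\begin{equation}\label{eq:K}
\|x\|_{(t)}:=\max_{f\in\cQ_t}\langle f,x\rangle=\min_{v\in\RR^k}\big(\|x-v\|_\cQ+t\|v\|_1\big).
\end{equation}
This is the $K$-functional of interpolation theory. It is at most $\min\{\|x\|_\cQ,t\|x\|_1\}$, and it equals $\|x\|_\cQ$ for $t\ge1$. For small $t$ it has low sensitivity, but it overlooks a remainder of small $\ell_1$-norm. Our algorithm increases $t$ in stages, and each stage approximates the remainder left by the previous one.

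\subsection{Choosing synthetic records bit by bit}

As in the small database mechanism \cite{BLR08}, a stage approximates the remainder by $s$ points. Selecting them jointly means searching $k^s$ candidates, and selecting them one at a time means composing $s$ mechanisms. We instead select one \emph{bit} of all $s$ points at a time. Prefixes are familiar from private heavy hitters \cite{BNST17}. Their use here is that the relaxed problem for the next bits is convex and has dimension $s$.

Let $L:=d+1$. A string in $\{0,1\}^L$ encodes a sign and a point $z$, and hence an \emph{atom} $\pm e_z\in\RR^k$. For a prefix $u$, let $C(u)$ be the convex hull of the atoms whose code begins with $u$. The empty prefix gives the unit ball of $\ell_1$. Given the histogram $x$, an approximation $y$, a weight $\omega$, a level $t$ and prefixes $u_1,\dots,u_s$, define for $p\in[0,1]^s$
\begin{equation}\label{eq:F}
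F(p):=\min_{v_i^0\in C(u_i0),\ v_i^1\in C(u_i1)}\ \Big\|x-y-\omega\sum_{i=1}^s\big((1-p_i)v_i^0+p_iv_i^1\big)\Big\|_{(t)}.
\end{equation}
Algorithm~\ref{alg:PPD} draws $p$ from the exponential mechanism \cite{MT07} and rounds it at random.

\begin{algorithm}[ht]
\caption{Private prefix descent}\label{alg:PPD}
\begin{algorithmic}[1]
\State \textbf{Input}: $S_n$, a trusted solver for $\cQ$, $\eps$, a positive integer $W\ge\bar w(\cQ)$
\State $\sigma=\lfloor\sqrt{\eps n}/(256L)\rfloor$; if $\sigma=0$, output a fixed point mass
\State $R=768LWn/\sigma$, \quad $t_j=16^jR/(2n)$, \quad $x=n\cP_n$, \quad $y=0$
\For{$j=0,1,\dots$ as long as $t_j<1$}
\State $s=\lceil\sigma^264^{-j}\rceil$, \quad $\omega=R/(st_j)$, \quad $t=t_{j+1}$, \quad $\eps_j=\eps/(2^{j+1}L)$
\State Let $u_1,\dots,u_s$ be empty strings
\For{$\ell=1,\dots,L$}
\State Draw $p\in[0,1]^s$ with density $\propto\exp(-\eps_jF(p)/(8t))$, up to a factor $e^{\pm\eps_j/4}$
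\State Append an independent Bernoulli$(p_i)$ bit to each $u_i$
\EndFor
\State Add to $y$ the atoms encoded by $u_1,\dots,u_s$, each multiplied by $\omega$
\EndFor
\State \textbf{Output}: $\cP^{\text{priv}}\in\argmin_{\D\in\Delta_k}\|\D-y/n\|_\cQ$
\end{algorithmic}
\end{algorithm}

\begin{teo}\label{thm:trusted}
Algorithm~\ref{alg:PPD} is $\eps$-DP. For every $\cP$, with probability at least $9/10$,
\[
\max_{q\in\cQ}\,\langle q,\cP-\cP^{\text{priv}}\rangle=\mathcal O\left(\frac{d^2\,W}{\sqrt{\eps n}}\right).
\]
Its running time and its number of solver calls are polynomial in $k$, $n$ and the bit length of the query values.

Suppose, more generally, that $q(z)=\langle\theta_q,\psi(z)\rangle$ for rational vectors in $\RR^m$ and a feature map $\psi$ that can be evaluated. Suppose that trusted solvers maximize linear functions over $\{\theta_q:q\in\cQ\}$, and over the features of the records with a given prefix. Then the running time and the number of calls are polynomial in $m$, $d$, $n$ and the bit length.
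\end{teo}

In the second case, both the universe and the workload may be exponentially large, and the error does not depend on $m$.

\section{Conclusion}

This work identifies the Gaussian width as the cost of keeping the data from the solver. For example, let $\cZ=\{0,1\}^d$ and $N=2^{d^2}$, and fix a small constant error. With a trusted solver, $\mathcal O(d^6/\eps)$ records and $2^{\mathcal O(d)}$ calls suffice. With an untrusted one, $\Omega(2^{d/2}/\eps)$ records are needed even if the solver sends $2^{0.99d^2}$ bits. Table~\ref{tab:results} places the results next to the established ones.

Our lower bounds are worst-case over workloads of a given size and width, and a particular workload with a short description can be easier. They concern statistical privacy, and do not apply to requests protected by encryption. The bound of Theorem~\ref{thm:trusted} exceeds that of \cite{Fit26, Zou26} by a factor $d^{3/2}$ when $W$ is of order $\sqrt{\log N}$. We leave open whether a trusted solver allows this factor to be removed.

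\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
\textbf{Established} & \textbf{Access to $\cQ$} & \textbf{Error}\\
\midrule
\cite{Fit26, Zou26} & whole table & $\mathcal O\big(d^{1/2}\log^{1/2}(N)/(\eps n)^{1/2}\big)$\\
DPAM \cite{MLB24} & untrusted solver & $\mathcal O\big(d^{1/4}w^{1/2}\log^{1/4}(1/\delta)/(\eps n)^{1/2}\big)$\\
Noisy histogram & none & $\mathcal O\big(w\log^{1/2}(1/\delta)/(\eps n)\big)$\\
\midrule
\textbf{New} & & \\
\midrule
Corollary~\ref{cor:width}(i) & untrusted, $N^{0.99}$ bits & $\Omega\big(w/(\eps n)\big)$\\
Theorems~\ref{thm:lower}, \ref{thm:upper} & untrusted, $\rho Nk$ bits & $\tilde\Theta\big(\min\{2^{d/2}/(\eps n),\,(\rho\eps n)^{-1/2}\}\big)$\\
Theorem~\ref{thm:trusted} & trusted solver & $\mathcal O\big(d^2\log^{1/2}(N)/(\eps n)^{1/2}\big)$\\
\bottomrule
\end{tabular}
\caption{Error bounds for $N$ queries of Gaussian width $w$ on $\cZ=\{0,1\}^d$. The sampling error and the truncation at $1$ are omitted, and $\tilde\Theta$ hides a factor of at most $\sqrt{d\log N}$.}
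\label{tab:results}
\end{table}

\newpage
\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

Section~\ref{app:aux} collects four known auxiliary facts, with proofs for completeness. Sections~\ref{app:untrusted} and \ref{app:trusted} prove the results of Sections~\ref{sec:untrusted} and \ref{sec:trusted}.

\paragraph{Notation:} We write $A\gtrsim A'$ if $A\ge cA'$ for an absolute constant $c>0$. The \emph{rectangle property} refers to the following standard fact. If the inputs of two parties are independent, then their inputs, each taken together with that party's coins, remain conditionally independent given any initial segment of the transcript.

\section{Auxiliary results}\label{app:aux}

The first lemma is taken, in essence, from \cite{HLPS19}.

\begin{lema}\label{lem:identity}
Under $\PP_0$, let $X$ and $Y$ be finitely valued, independent, and conditionally independent given $A$. Let $\PP_1$ have a positive density $r(X,Y)$ with respect to $\PP_0$, and suppose that $X$ and $Y$ each have the same law under $\PP_0$ and $\PP_1$. Then
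\[
\KL(X,A)\ \le\ I_1(X;Y)-I_1(X;Y\mid A)\ \le\ \KL(X,A)+\KL(Y,A).
\]
\end{lema}

\begin{proof}
Write $r_{XA},r_{YA},r_A$ for the likelihood ratios of the indicated variables. Conditional independence under $\PP_0$ gives
\[
\frac{\PP_1(X,Y\mid A)}{\PP_1(X\mid A)\,\PP_1(Y\mid A)}=\frac{r\cdot r_A}{r_{XA}\,r_{YA}}.
\]
Since $\EE_1\log r=I_1(X;Y)$, taking expected logarithms yields
\[
I_1(X;Y)-I_1(X;Y\mid A)=\KL(X,A)+\KL(Y,A)-\KL(A).
\]
Both inequalities follow from $0\le\KL(A)\le\KL(Y,A)$.
\end{proof}

The second lemma is a version of one due to Karwa and Vadhan \cite{KV18}.

\begin{lema}\label{lem:tv}
Let $\mathcal A$ be $(\eps,\delta)$-DP, and let $\cP,\cP'$ have total variation distance at most $1/(\eps n)$. For samples $S\sim\cP^n$ and $S'\sim\cP'^n$ and every event $E$,
\[
\PP(\mathcal A(S)\in E)\le 8\,\PP(\mathcal A(S')\in E)+4\delta/\eps.
\]
\end{lema}

\begin{proof}
Let $p_i$ be the probability of $E$ when the first $i$ records come from $\cP$ and the others from $\cP'$. Let $g(z)$ be this probability with record $i$ fixed to $z$. By privacy, $\max g-\min g\le2\eps\min g+\delta$. Hence $p_i-p_{i-1}\le(2\eps p_{i-1}+\delta)/(\eps n)$, that is,
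\[
p_i+\frac\delta{2\eps}\le\Big(1+\frac2n\Big)\Big(p_{i-1}+\frac\delta{2\eps}\Big).
\]
Iterate this $n$ times and use $e^2\le8$.
\end{proof}

The third lemma is the convex version of a bound in \cite{KV06}.

\begin{lema}\label{lem:gibbs}
Let $F$ be convex and continuous on $[0,1]^s$, and let $p$ have density proportional to $e^{-\beta F}$. Then $\EE F(p)-\min F\le s/\beta$.
\end{lema}

\begin{proof}
Translate the cube to a set $K$ so that the minimum is attained at $0$, and assume $F(0)=0$. With $Z(\beta):=\int_Ke^{-\beta F}$, we have $\beta^sZ(\beta)=\int_{\beta K}e^{-\beta F(u/\beta)}\,du$. By convexity, both the domain and the integrand are nondecreasing in $\beta$. The logarithmic derivative $s/\beta-\EE F(p)$ is therefore nonnegative.
\end{proof}

\begin{lema}\label{lem:rad}
Let $\|v_i\|_1\le1$ for $i=1,\dots,s$, and let $\zeta_i$ be independent uniform signs. Then $\EE\|\sum_i\zeta_iv_i\|_\cQ\le\frac32\bar w(\cQ)\sqrt s$.
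\end{lema}

\begin{proof}
The left side is convex and even in each $v_i$, so we may assume $v_i=e_{z_i}$. By Jensen's inequality it is at most $\sqrt{\pi/2}\,\EE\|\sum_ig_ie_{z_i}\|_\cQ$ for independent standard Gaussians $g_i$. This sum has the law of $(\sqrt{s\mu(z)}\,\xi_z)_z$, where $\mu$ is the empirical distribution of $z_1,\dots,z_s$.
\end{proof}

\section{Proofs for the results in Section \ref{sec:untrusted}}\label{app:untrusted}

\subsection{Proof of Theorem \ref{thm:corr}: The correlation inequality}

\textbf{Reduction to one coordinate.} We use the conditioning of \cite{BBCR10} and put $A_i:=(\Pi,X_{<i},Y_{>i})$. The pairs $(X_i,Y_i)$ are independent under $\PP_1$, so $I_1(X;Y)=\sum_iI_1(X_i;Y_i)$. The chain rule gives
\[
I_1(X;Y\mid\Pi)=\sum_iI_1(X_i;Y\mid\Pi,X_{<i})\ge\sum_iI_1(X_i;Y_i\mid A_i).
\]
By the rectangle property, Lemma~\ref{lem:identity} applies to $(X,Y,\Pi)$. Therefore
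\begin{equation}\label{eq:tensor}
\KL(X,\Pi)\le\sum_{i=1}^hG_i,\qquad G_i:=I_1(X_i;Y_i)-I_1(X_i;Y_i\mid A_i).
\end{equation}

Fix $i$. Let $\PP_*$ be the law under which $X_i$ and $Y_i$ are independent and all other pairs are distributed as under $\PP_1$. Then $\PP_1$ has density $1+\eta X_iY_i$ with respect to $\PP_*$. Under $\PP_*$, the inputs $X$ and $Y$ are independent given $(X_{<i},Y_{>i})$. By the rectangle property they are also independent given $A_i$. Put
\[
u:=\EE_*[X_i\mid A_i],\qquad v:=\EE_*[Y_i\mid A_i].
\]
The likelihood ratios of $(X_i,A_i)$ and $(Y_i,A_i)$ with respect to $\PP_*$ are $1+\eta X_iv$ and $1+\eta uY_i$. We apply Lemma~\ref{lem:identity} with $\PP_*$ in place of $\PP_0$, and bound each relative entropy by the $\chi^2$-divergence. This gives
\begin{equation}\label{eq:chi}
G_i\le\eta^2\,\EE_*[v^2]+\eta^2\,\EE_*[u^2Y_i^2].
\end{equation}

\textbf{Use of privacy.} Under $\PP_*$, the variable $Y_i$ is independent of $X$ and of the other coordinates of $Y$. For any $[0,1]$-valued function $g$ of $A_i$ and any values $b,b'$, assumption \eqref{eq:coord} thus gives $\EE_*[g\mid Y_i=b]\le8\,\EE_*[g\mid Y_i=b']+\delta_0$. Averaging over $b'$ and summing over $b=\pm1$ with weights $\lambda/2$, we obtain
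\[
\EE_*[gY_i^2]\le\lambda\,(8\,\EE_*g+\delta_0).
\]
We use this twice. Since $\EE_*|v|\le\EE_*|Y_i|=\lambda$,
\begin{equation}\label{eq:two}
\EE_*[v^2]=\EE_*[vY_i]\le\EE_*[|v|Y_i^2]\le\lambda(8\lambda+\delta_0),\qquad
\EE_*[u^2Y_i^2]\le\lambda\big(8\,\EE_*[u^2]+\delta_0\big).
\end{equation}

\textbf{Use of information.} By Bayes' rule,
\[
\EE_1[X_i\mid Y_i,A_i]-\EE_1[X_i\mid Y_i]=\frac{u+\eta Y_i}{1+\eta uY_i}-\eta Y_i=\frac{u(1-\eta^2Y_i^2)}{1+\eta uY_i}.
\]
This is at least $(1-\eta)|u|\ge|u|/2$ in absolute value. Pinsker's inequality gives $I_1(X_i;A_i\mid Y_i)\ge\EE_1[u^2]/8$. Since $1+\eta X_iY_i\ge1/2$, it follows that
\begin{equation}\label{eq:u}
\EE_*[u^2]\le16\,I_1(X_i;A_i\mid Y_i)\le16\,I_1(X_i;A_i,Y_{<i}\mid Y_i)=16\,I_1(X_i;\Pi\mid X_{<i},Y).
\end{equation}
The last equality holds because the pairs are independent. The right-hand sides of \eqref{eq:u} sum over $i$ to $16\,I_1(X;\Pi\mid Y)$. Inserting \eqref{eq:chi}, \eqref{eq:two} and \eqref{eq:u} into \eqref{eq:tensor} proves the theorem. \qed

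\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:width}: The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Choice of parameters.} Let $c_0=10^{-8}$, and let $C_0$ be large. Put $h:=\lfloor(k-1)/2\rfloor\ge k/3$ and
\[
\nu:=c_0\min\{k,\eps n\},\qquad\lambda:=\frac\nu h,\qquad\Lambda:=2\nu+\frac{TB}{N},\qquad
\eta^2:=\min\left\{\frac14,\ \frac{h\log T}{1024\,\nu\Lambda}\right\}.
\]
We have $TB/N=T\rho k\le c_0k$, so $\Lambda\le3c_0k$. Together with $\nu\ge c_0C_0\log(Nk)$, this gives
\begin{equation}\label{eq:params}
\eta^2\nu\ge10^4\log T,\qquad\log(B+2)\le\nu,\qquad100\nu\le\eps n.
\end{equation}
We will show that
\begin{equation}\label{eq:goal}
\gamma\ge\frac{\eta\nu}{8\eps n}.
\end{equation}
This suffices. Indeed, $\eta\nu\gtrsim\min\{\nu,\sqrt{k\log T},\sqrt{\nu\log(T)/(T\rho)}\}$. If $\eps n\le k$, then $\nu=c_0\eps n$, and the theorem follows. If $\eps n>k$, then $\nu=c_0k$, and all three terms are $\gtrsim\sqrt{k\log T}$. From now on, suppose that \eqref{eq:goal} fails.

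\textbf{The hard instance.} We identify $2h+1$ points of $\cZ$ with a point $\bot$ and the pairs $(i,b)$, where $i\le h$ and $b=\pm1$. Let $X^1,\dots,X^N$ be independent and uniform on $\{-1,1\}^h$. Define $q_j(i,b):=bX^j_i$, and let $q_j$ vanish elsewhere.

Let $M:=\lceil\eps n\rceil\le2\eps n$, and let $Y$ be as in Section~\ref{sec:corr}. The distribution $\cP_Y$ puts mass $1/M$ on $(i,Y_i)$ for each index $i$ with $Y_i\ne0$, up to the first $M$ such indices. Its remaining mass lies on $\bot$. The curator receives $n$ draws from $\cP_Y$.

Under $\PP_0$, the vector $Y$ is independent of the workload. For $j=1,\dots,N$, let $\PP_j$ have density $r(X^j,Y)$ with respect to $\PP_0$, with $r$ as in \eqref{eq:r}. Changing one coordinate of $Y$ moves $\cP_Y$ by at most $1/M$ in total variation. By Lemma~\ref{lem:tv}, for every fixed workload the transcript satisfies \eqref{eq:coord} with $\delta_0=4\delta/\eps$.

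\textbf{Accurate answers single out the planted query.} Let $\mathcal J$ be the set of indices $j$ such that fewer than $N/T^2$ other indices $j'$ have $a_{j'}\ge a_j$. It is a function of $(\cQ,\Pi)$. Considering its member with the smallest answer shows that $|\mathcal J|\le N/T^2+1\le2N/T^2$. Under $\PP_j$, the following hold.
\begin{itemize}
\item By Markov's inequality, $Y$ has at most $100\nu\le M$ nonzero coordinates, except with probability $0.01$. In that case $\langle q_{j'},\cP_Y\rangle=\langle X^{j'},Y\rangle/M$ for all $j'$.
\item The variable $\langle X^j,Y\rangle$ has mean $\eta\nu$ and variance at most $\nu$. By Chebyshev's inequality and \eqref{eq:params}, it is at least $3\eta\nu/4$, except with probability $0.01$.
\item Given a $Y$ with at most $100\nu$ nonzero coordinates, Hoeffding's inequality shows that each $j'\ne j$ has $\langle X^{j'},Y\rangle\ge\eta\nu/4$ with probability at most $\exp(-\eta^2\nu/3200)\le T^{-3}$. Hence fewer than $N/T^2$ indices do so, except with probability $1/T\le0.01$.
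\item All answers are within $\gamma<\eta\nu/(4M)$ of the truth, except with probability $1/3$.
\end{itemize}
When none of the exceptions occurs, $a_{j'}\ge a_j$ forces $\langle X^{j'},Y\rangle\ge\eta\nu/4$. Therefore
\begin{equation}\label{eq:identify}
\PP_j(j\in\mathcal J)\ge0.6.
\end{equation}

\textbf{Stopping the protocol.} Let $\Pi_t:=(U_1,V_1,\dots,V_{t-1},U_t)$, so that $\Pi_{B+1}=\Pi$. Let
\[
\ell^j_t:=\EE_0[r(X^j,Y)\mid\cQ,\Pi_t]
\]
be the likelihood ratio of $(\cQ,\Pi_t)$ between $\PP_j$ and $\PP_0$. By the rectangle property, it depends only on $(X^j,\Pi_t)$. Let $\tau_j$ be the first $t\le B+1$ with $\ell^j_t>T$, and let $\tau_j=\infty$ if there is none.

Under $\PP_0$, the sequence $\ell^j_t$ is a nonnegative martingale with mean one, so $\PP_0(\tau_j<\infty)\le1/T$. Moreover, $\PP_j(j\in\mathcal J,\ \tau_j=\infty)\le T\,\PP_0(j\in\mathcal J)$, and the average of the right side over $j$ is at most $2/T$. With \eqref{eq:identify}, this gives
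\begin{equation}\label{eq:stop}
\frac1N\sum_j\PP_j(\tau_j<\infty)\ge\frac12.
\end{equation}

For each $j$, modify the protocol as follows. After every message $U_t$, the solver announces whether $\tau_j=t$, and the conversation ends if so. Let $\Pi^j$ be the new transcript. We regard the other queries as part of the solver's coins, and the sample as part of the curator's coins. Then $\Pi^j$ is the transcript of a protocol between $X^j$ and $Y$. It is a function of $(\cQ,\Pi)$, so it still satisfies \eqref{eq:coord}.

Let $K_j$ be the relative entropy of $(X^j,\Pi^j)$ under $\PP_j$ with respect to $\PP_0$. Data processing, applied to the event $\{\tau_j<\infty\}$, gives $K_j\ge\PP_j(\tau_j<\infty)\log T-\log2$. By \eqref{eq:stop},
\begin{equation}\label{eq:KLlower}
\frac1N\sum_jK_j\ge\frac12\log T-\log2.
\end{equation}

\textbf{The information sent before stopping.} We expand $I_j(X^j;\Pi^j\mid Y)$ by the chain rule. The curator's messages contribute nothing. The announcements contribute at most $H(\tau_j)\le\log(B+2)$ in total.

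It remains to treat the bits $V_t$. By the rectangle property, the law of $V_t$ given $(X^j,Y,\Pi_t)$ does not depend on $Y$ under $\PP_0$. It is the same under $\PP_j$, because the density is a function of $(X^j,Y)$. Let $\kappa_t=\kappa_t(X^j,\Pi_t)\ge0$ be the relative entropy of this law with respect to $\PP_0(V_t\in\cdot\mid\Pi_t)$. A conditional mutual information is at most the expected relative entropy to any reference law that depends only on the conditioning variables. The bit $V_t$ therefore contributes at most
\[
\EE_j\big[\mathbf 1_{\{\tau_j>t\}}\kappa_t\big]=\EE_0\big[\ell^j_t\,\mathbf 1_{\{\tau_j>t\}}\kappa_t\big]\le T\,\EE_0\kappa_t=T\,I_0(X^j;V_t\mid\Pi_t).
\]
Summing over $t$ gives $I_j(X^j;\Pi^j\mid Y)\le\log(B+2)+T\,I_0(X^j;\Pi)$.

We now use the direct sum argument of \cite{BJKS04}. The $X^j$ are independent, so $\sum_jI_0(X^j;\Pi)\le I_0(\cQ;\Pi)$. Under $\PP_0$, each message of the curator is independent of $\cQ$ given the earlier messages, so $I_0(\cQ;\Pi)\le B$. With \eqref{eq:params},
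\begin{equation}\label{eq:info}
\frac1N\sum_jI_j(X^j;\Pi^j\mid Y)\le\nu+\frac{TB}N.
\end{equation}

\textbf{Conclusion.} Since $\delta\le1/n$, we have $2\eta^2\lambda h\delta_0=8\eta^2\nu\delta/\eps\le0.02$. Theorem~\ref{thm:corr} and \eqref{eq:info} give
\[
\frac1N\sum_jK_j\le\frac{128\,\eta^2\nu\Lambda}h+0.02\le\frac18\log T+0.02.
\]
For $T\ge100$ this contradicts \eqref{eq:KLlower}, which proves \eqref{eq:goal}.

For $T=\sqrt N$, the first three items above show that $j$ is, with probability at least $0.97$, the only index whose value is within $\gamma$ of the maximum. A protocol that merely names such an index is then covered as well, by letting $\mathcal J$ consist of its output.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:width}]
For (i), let $k':=\lfloor w^2/(2\log(2N))\rfloor\le k$. Every workload that vanishes outside a fixed set of $k'$ points has width at most $w$. If $C$ is large, then $k'\ge C_0\log(Nk')$ and $k'\ge1/c_0$. Apply Theorem~\ref{thm:lower} on these $k'$ points with $T=N^a$. In that application $T\rho\le1/k'$, so the third term of the minimum is at least the second. Finally, $k'\log T\gtrsim aw^2$. For (ii), take $T=100$.
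\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}: The matching protocols}

Let $x=n\cP_n$. Since $\EE\|\cP-\cP_n\|_\cQ=\mathcal O(\sqrt{\log(2N)/n})$, it suffices to approximate the values $\langle q_j,x\rangle/n$.

For (i), the curator sends $x$ with independent noise in each coordinate, and the solver evaluates the queries. The Gaussian mechanism has standard deviation $\mathcal O(\sqrt{\log(2/\delta)}/\eps)$, which gives the first bound. With Laplace noise of scale $2/\eps$, Bernstein's inequality bounds the largest error in the counts by $\mathcal O((\sqrt{k\log(2N)}+\log(2N))/\eps)$, with probability $0.99$.

For (ii), we may assume that the claimed bound is less than one, so that $\rho n\gtrsim1$. Put $b:=4\log(100k)/\eps$, $p:=\rho/100$ and $n':=\lceil\rho n\rceil$. We use Theorem~1.1 of \cite{Fit26}: for $N$ queries and $n'$ records from a universe of size $k'$, an $\eps'$-DP mechanism answers all empirical means with expected maximum error $\mathcal O(\sqrt{\log(2k')\log(2N)/(\eps'n')})$. The protocol has three steps.
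\begin{enumerate}
\item The curator sends $y_z:=\max\{0,\lfloor x_z+\text{Lap}(4/\eps)-b\rfloor\}$ for all $z$. It also sends a set $\cZ'$ that contains each point independently with probability $p$.
\item If $|\cZ'|\le\rho k/2$, the solver sends the values of all queries on $\cZ'$, using at most $\rho Nk$ bits. Otherwise the protocol stops.
\item The curator lists $x'_z:=\max\{0,x_z-y_z\}$ copies of each $z\in\cZ'$ in a fixed order. It truncates the list to $n'$ records, or pads it with a dummy point on which all queries vanish. It shuffles the list, runs the mechanism of \cite{Fit26} with $\eps'=\eps/4$, and sends the results $a'_j$.
\end{enumerate}
The answers are $a_j:=(\langle q_j,y\rangle+n'a'_j/p)/n$.

Step 1 is $\eps/2$-DP. For fixed $y$ and $\cZ'$, neighboring datasets lead in step 3 to multisets that differ in at most two records. Step 3 is therefore $\eps/2$-DP.

With probability at least $0.99$, all Laplace variables are at most $b$ in absolute value. Then $x'=x-y$, $\|x'\|_\infty\le3b$ and $\|x'\|_1\le n$. By Markov's inequality, stopping or truncation occurs with probability at most $0.03$. For each $j$, the independent centered variables $(\mathbf 1_{\{z\in\cZ'\}}/p-1)q_j(z)x'_z$ are bounded by $3b/p$ and have total variance at most $3bn/p$. Bernstein's inequality, a union bound and the guarantee of \cite{Fit26} show that, with probability at least $2/3$,
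\[
\max_j\Big|a_j-\frac{\langle q_j,x\rangle}n\Big|=\mathcal O\left(\sqrt{\frac{b\log(2N)}{pn}}+\frac{b\log(2N)}{pn}+\sqrt{\frac{\log(2k)\log(2N)}{\eps n'}}\right).
\]
Each term is of the claimed order. \qed

\section{Proofs for the results in Section \ref{sec:trusted}}\label{app:trusted}

\subsection{Proof of Theorem \ref{thm:trusted}: Differential privacy and accuracy}

\textbf{Privacy.} Fix the outcomes of all earlier draws. Replacing a record changes $x$ by at most $2$ in $\ell_1$, and hence changes $F$ by at most $2t$ at every point. An exact draw of $p$ is thus $\eps_j/2$-DP, and the permitted factor $e^{\pm\eps_j/4}$ raises this to $\eps_j$. All other steps are post-processing. The total is $\sum_jL\eps_j\le\eps$.

\textbf{One bit.} By the minimax theorem,
\begin{equation}\label{eq:dual}
F(p)=\max_{f\in\cQ_t}\Big[\langle f,x-y\rangle-\omega\sum_{i=1}^s\Big((1-p_i)\max_{v\in C(u_i0)}\langle f,v\rangle+p_i\max_{v\in C(u_i1)}\langle f,v\rangle\Big)\Big].
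\end{equation}
So $F$ is a maximum of affine functions, and is convex. Define the potential
\[
\Phi(u_1,\dots,u_s):=\min_{v_i\in C(u_i)}\Big\|x-y-\omega\sum_iv_i\Big\|_{(t)}.
\]
Since $C(u)$ is the convex hull of $C(u0)\cup C(u1)$, we have $\Phi(u_1,\dots,u_s)=\min F$. Let $v_i^0,v_i^1$ attain the minimum in \eqref{eq:F} at the sampled $p$, and let $b_i$ be the appended bits. The triangle inequality gives
\[
\Phi(u_1b_1,\dots,u_sb_s)-\Phi(u_1,\dots,u_s)\le\big(F(p)-\min F\big)+\omega\Big\|\sum_i(b_i-p_i)(v_i^1-v_i^0)\Big\|_\cQ.
\]
We call these two nonnegative terms the selection loss and the rounding loss.

By Lemma~\ref{lem:gibbs} and $e^{\eps_j/4}\le2$, the expected selection loss is at most $16st/\eps_j$. For the rounding loss, Jensen's inequality lets us replace $p_i$ by an independent copy of $b_i$. The resulting coefficients are symmetric and bounded by one. By the contraction principle and Lemma~\ref{lem:rad}, the expected rounding loss is at most $3\omega W\sqrt s$. Both bounds hold given any history.

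\textbf{The total loss.} If $\sigma=0$, the claim is trivial. Otherwise $\sigma\ge\sqrt{\eps n}/(512L)$. Stage $j$ is run only if $16^j<2n/R\le\sigma$. In that case $64^j\le\sigma^2$, and so $\sigma^264^{-j}\le s\le2\sigma^264^{-j}$. Summed over the $L$ bits of stage $j$, the expected losses are at most
\[
\frac{16Lst_{j+1}}{\eps_j}\le\frac{512\,\sigma^2L^2}{\eps n}\,2^{-j}R\le\frac{2^{-j}R}{128}
\qquad\text{and}\qquad
\frac{3LWR}{t_j\sqrt s}\le\frac{6LWn}{\sigma}\,2^{-j}=\frac{2^{-j}R}{128}.
\]
The sum of all losses thus has expectation at most $R/32$. With probability at least $15/16$, it is at most $R/2$. We condition on this event.

\textbf{From stage to stage.} Let $E_j:=\|x-y\|_{(t_j)}$, where $y$ is the approximation after $j$ stages. We claim that $E_j$ is at most $R/2$ plus the losses of the first $j$ stages, and hence at most $R$. For $j=0$, we have $E_0\le t_0n=R/2$.

Suppose that the claim holds for $j$. By \eqref{eq:K}, there is a vector $v$ with $\|x-y-v\|_\cQ\le E_j$ and $\|v\|_1\le R/t_j=s\omega$. The choice $v_i=v/(s\omega)$ shows that the potential of the empty prefixes in stage $j$ is at most $E_j$. After $L$ bits, every $C(u_i)$ is a single atom, and the potential equals $E_{j+1}$. This proves the claim for $j+1$.

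At termination $t_j\ge1$, so $\|x-y\|_\cQ\le R$. The output then satisfies $\|\cP_n-\cP^{\text{priv}}\|_\cQ\le2R/n=\mathcal O(d^2W/\sqrt{\eps n})$. Symmetrization and Lemma~\ref{lem:rad} give $\EE\|\cP-\cP_n\|_\cQ\le3W/\sqrt n$. Markov's inequality, with failure probability $1/32$, completes the accuracy bound.

\subsection{Proof of Theorem \ref{thm:trusted}: Running time}

It suffices to treat the feature representation, since the first claim is the case $m=k$, $\psi(z)=e_z$. We use two published results. As in \cite{BST14}, the sampler may perform real arithmetic and draw uniform variables at unit cost.
\begin{itemize}
\item \cite[Chapter 6]{GLS88}: For rational polyhedra of bounded encoding complexity, exact linear optimization and separation reduce to each other in polynomial time. With either oracle, a point of a polytope can be written as a convex combination of vertices in polynomial time.
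\item \cite[Section 6 of the full version]{BST14}: Let $G$ be convex and $\Gamma$-Lipschitz on $[0,1]^s$, and let $\kappa>0$. From values of $G$ on a grid, one can sample in time polynomial in $s$, $\Gamma$ and $1/\kappa$ from a density that is everywhere within a factor $e^{\pm\kappa}$ of the density proportional to $e^{-G}$.
\end{itemize}

Write $f(z)=\langle\theta,\psi(z)\rangle$ in \eqref{eq:dual}, and introduce a variable for each of the $2s$ inner maxima. This expresses $F(p)$ as a linear program in $m+2s$ variables. Its objective is explicit, because $x-y$ has $\mathcal O(n)$ nonzero entries. The constraint $\theta\in\conv\{\theta_q\}$ is separated by means of the first solver. The constraints $|f(z)|\le t$, and those for the inner maxima, are separated by means of the second. Hence $F$ can be evaluated exactly in polynomial time.

The function $\eps_jF/(8t)$ is $2n$-Lipschitz, because $s\omega\le2n$. The quantities $s$, $1/\eps_j$ and the number of stages are polynomial in $n$ and $d$. All draws therefore take polynomial time. The final projection is a linear program over $\conv\psi(\cZ)$ whose remaining constraints are separated by the first solver. Decomposing its solution into vertices yields $\cP^{\text{priv}}$. \qed

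\end{document}
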